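\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\title{Differentially Private Distributed Optimization:\\ Tight Accuracy Bounds and an Exponential Gap from Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private distributed optimization, $N$ agents minimize a sum of strongly convex, Lipschitz costs on a subset of $\R^n$. An adversary reads every message, and each cost must remain $\epsilon$-differentially private. Huang, Mitra and Vaidya gave an algorithm whose mean squared error bound does not decrease with $N$, and asked for a lower bound. We determine the optimal error, up to absolute constants, for all $\epsilon\le\max\{n,\,cn^{3/2}/\sqrt{N\log 2n}\}$. For $\epsilon\le n$ it has the known order of locally private averaging. For larger $\epsilon$ in this range it has order $n^2/(N\epsilon^2)$, whereas the error of averaging falls exponentially in $\epsilon/n$. One algorithm attains all these rates on time-varying networks, with no smoothness assumption. The lower bound holds for arbitrary interactive algorithms.
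\end{abstract}

\section{Introduction}\label{sec:intro}

We study the private distributed optimization problem (PDOP) of Huang, Mitra and Vaidya~\cite{HMV}. Each of $N$ agents holds a $C_3$-strongly convex cost on a domain in $\R^n$, with gradients bounded by $C_2$. The agents must agree on a point near the minimizer of the total cost, and the record of all their messages must be $\epsilon$-differentially private with respect to each cost. When the costs are squared distances to private locations, the task is to average those locations. A general cost contains much more than a location, and we ask how much accuracy this takes away.

The algorithm of~\cite{HMV} adds decaying Laplace noise to a distributed gradient method. Its mean squared error bound consists of an $O(1/\epsilon^2)$ term and two terms that do not depend on $\epsilon$. None of them decreases with $N$. Later algorithms perturb the costs themselves~\cite{NTC}, add noise to splitting methods~\cite{CBB}, or reduce the sensitivity of the iteration~\cite{XLC}; the last of these again gives a bound of the same form. Since all messages are exposed, PDOP is also a problem of fully interactive local privacy. In that model, mean estimation on the unit ball has error of order $\min\{1,n/(N\min\{\epsilon,\epsilon^2\})\}$ for $\epsilon\le n$~\cite{DJW,DR,BCO}, and corresponding rates are known for stochastic gradient methods~\cite{DJW14,ACMT}. Lower bounds obtained from mean estimation become exponentially small when $\epsilon\gg n$.

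In this paper we show that the optimal mean squared error $d^*$ satisfies, for $N\ge2$ and up to absolute constants,
\begin{equation}\label{eq:main}
d^*\asymp\frac{C_2^2}{C_3^2}\min\Big\{1,\frac{\psi}{N}\Big\},\qquad
\psi=\begin{cases}
n/\epsilon^2,&0<\epsilon\le1,\\
n/\epsilon,&1\le\epsilon\le n,\\
n^2/\epsilon^2,&n\le\epsilon\le c\,n^{3/2}/\sqrt{N\log 2n}
\end{cases}
\end{equation}
(Theorems~\ref{thm:acc}, \ref{thm:small} and~\ref{thm:large}). The first two lines carry the known local rates over to PDOP, where the costs are fixed and not sampled. The third line is the main contribution. To our knowledge, neither its upper nor its lower bound was known. We do not determine $d^*$ for still larger $\epsilon$.

The algorithm is a damped, private form of Point-SAGA~\cite{Def}, with the decreasing step sizes of Condat, Gasanov and Richt\'arik~\cite{CGR}, who proved the $O(1/t^2)$ rate without privacy. An agent reports a correction to its dual variable. Noise proportional to the correction is absorbed by the damping, and such a report costs $O(n+\log\epsilon)$ units of privacy. Each agent can therefore speak about $k=\epsilon/n$ times, which gives error $1/(Nk^2)$.

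The same order is the limit for methods making $Nk$ oracle calls, when error is measured in function value~\cite{WS}. That result does not apply here, because a private algorithm may send any number of messages, each depending on an entire cost. We give each agent a random subspace and plant one vector in each subspace, so that the vectors sum to zero. The key quantity compares what the messages tell an agent about its vector with what they tell the public. Two sharp geometric inequalities bound this quantity from opposite sides (Lemma~\ref{lem:balance}). As a result the agents can never know much more than the public, and the vectors can be learned only in many small steps, each paid for by half of the agents.

Several ingredients have precedents. Privacy was related to information cost in~\cite{MMP}. Planted variables are used for communication lower bounds in~\cite{BGM} and for query lower bounds in~\cite{SER}. The construction in Section~\ref{sec:expose} is modeled on the density-restoring partitions of~\cite{GPW}.

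\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and $\bar\epsilon=\min\{\epsilon,\epsilon^2\}$. The Euclidean norm is $|\cdot|$, projection onto a closed convex set $K$ is $\Proj_K$, and projection onto a subspace $U$ is $P_U$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Entropy, mutual information and relative entropy are $H$, $I$ and $D$. For any kernel $Q_Z$, function $\phi$ and event $A$,
\begin{align}
I(X;Y\mid Z)&\le\E\,D(\mathrm{law}(Y\mid X,Z)\,\|\,Q_Z),\label{eq:ref}\\
D(P\|Q)&\ge\E_P\phi-\log\E_Qe^\phi,\label{eq:dv}\\
D(P\|Q)&\ge P(A)\log(1/Q(A))-\log2.\label{eq:event}
\end{align}
If $e^{-\epsilon}\le dP/dQ\le e^\epsilon$, then $D(P\|Q)\le\bar\epsilon$~\cite{BS}.

Let $\mu$ be the uniform law on $m$-dimensional subspaces of $\R^r$, where $1\le m<r$. Let $\omega_j$ be the volume of the unit ball of $\R^j$. The following inequality is due to Busemann and Straus~\cite{BuS} and Grinberg~\cite{Gri} for convex bodies, and to Gardner~\cite{Gar} for Borel sets; see also~\cite[Theorem 1.2]{DPP}.

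\begin{prop}\label{prop:bsg}
For every bounded Borel set $K\subset\R^r$,
\[
\int\big(\mathrm{vol}_m(K\cap U)/\omega_m\big)^r\,d\mu(U)\le\big(\mathrm{vol}_r(K)/\omega_r\big)^m.
\]
\end{prop}

We also use the entropy form of the geometric Brascamp--Lieb inequality~\cite{CC}. Here $\mathcal N$ is the standard Gaussian law on the relevant space.

\begin{prop}\label{prop:bl}
Let $T_i$ be linear maps on a Euclidean space with $T_iT_i^T=I$ and $\sum_i\theta_iT_i^TT_i=I$, where $\theta_i>0$. Then $\sum_i\theta_iD(T_i\pi\|\mathcal N)\le D(\pi\|\mathcal N)$ for every law $\pi$.
\end{prop}

Finally, let $G$ be an $r\times q$ standard Gaussian matrix, $q\le r$. Then $\E\|G\|\le\sqrt r+\sqrt q$, and with probability at least $1-2e^{-t^2/2}$ all singular values are within $\sqrt q+t$ of $\sqrt r$~\cite{DS}. If $q\le r-2$, the inverse Wishart mean is $\E(G^TG)^{-1}=I/(r-q-1)$.

\section{The Private Distributed Optimization Problem}\label{sec:problem}

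A PDOP consists of a domain $\X\subset\R^n$, a class $\F$ of costs, a cost $f_i\in\F$ known only to agent $i$ for each $i\in[N]$, and a sequence of communication graphs. The minimizer of $f=\sum_if_i$ on $\X$ is $x^*$.

\subsection{Domain, Cost Function and Communication Graph}

\begin{assumption}\label{ass:f}
$\X$ is compact and convex. Every function in $\F$ is differentiable and $C_3$-strongly convex on $\X$, and its gradient there has norm at most $C_2$.
\end{assumption}

\begin{assumption}\label{ass:g}
The communication graph is strongly connected in every round.
\end{assumption}

These are the assumptions of~\cite{HMV}, without the conditions on edge weights. They force the diameter $C_1$ of $\X$ to be at most $2C_2/C_3$. Replacing $f_i(x)$ by $f_i(ax)/(C_3a^2)$, with $a=C_2/(2C_3)$, divides squared distances by $a^2$ and gives $C_2=2$, $C_3=1$. We use this normalization in the algorithm and in all proofs.

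\subsection{Distributed Algorithms for PDOP}

In each round, agent $i$ sends messages and forms an estimate $x_i(t)\in\X$. Both are measurable functions of its cost, its own coins and the messages it has received. It knows its index, $N$, $\X$, $C_2$, $C_3$ and $\epsilon$. Messages take values in standard Borel spaces, and their number is unrestricted. The coins of different agents are independent, and public coins count as messages. This class contains the iterative algorithms of~\cite{HMV}.

The \emph{transcript} is the sequence of all messages, with simultaneous messages listed in a fixed order. We use the standard description of such protocols: each message or estimate of agent $i$ is drawn from a kernel that depends only on $f_i$ and the preceding transcript. In particular, independent costs remain independent given the transcript.

\subsection{Convergence, Accuracy and Differential Privacy}

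\begin{definition}
An algorithm \emph{converges} if $\E|x_i(t)-x_j(t)|\to0$ for all $i,j$. It is \emph{$d$-accurate} if $\limsup_t\E|x_i(t)-x^*|^2\le d$ for all $i$. Both conditions are required for all costs in $\F^N$.
\end{definition}

In~\cite{HMV}, accuracy is measured at the average of the estimates. The two notions agree for convergent algorithms, since $\X$ is bounded.

\begin{definition}
An algorithm is \emph{$\epsilon$-differentially private} if replacing one $f_i$ by any member of $\F$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.
\end{definition}

The quantity $d^*$ in~\eqref{eq:main} is the infimum of the accuracies of $\epsilon$-differentially private algorithms, in the worst case over domains, classes and graphs satisfying the two assumptions.

\section{An Algorithm for PDOP}\label{sec:alg}

\subsection{Algorithm Description}

A randomizer is \emph{$\alpha$-private} if its output laws on any two inputs are within a factor $e^\alpha$. The next lemma combines a randomizer of the type in~\cite{DJW} with a separate report of the norm, as in~\cite{BDF}. Its proof is in the appendix.

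\begin{lemma}\label{lem:rand}
There is an absolute constant $C_0\ge1$ with the following property. For $\alpha>0$ and an integer $k\ge1$, there is an $\alpha$-private randomizer $R_\alpha$ on the unit ball of $\R^n$ such that
\[
\E R_\alpha(v)=v,\qquad\E|R_\alpha(v)-v|^2\le\tfrac14|v|^2+V(\alpha).
\]
Here $V(\alpha)\le16n/\min\{\alpha,\alpha^2\}$, and also $V(\alpha)\le1/k$ if $\alpha\ge C_0(n+\log k)$.
\end{lemma}

Set $k=1$ if $\epsilon\le n$, and $k=\max\{1,\lfloor\epsilon/(4C_0(n+\log\epsilon))\rfloor\}$ otherwise. The budget of an agent's $j$th report is
\[
\alpha_j=\frac{\epsilon}{4k}\quad(j\le2k),\qquad\alpha_{2k+l}=\frac{\epsilon}{4l^2}\quad(l\ge1).
\]
Let $\mathcal Y$ be the ball of radius $4$ about the origin. Every agent keeps a copy of a public state $(x,y_1,\dots,y_N)\in\X\times\mathcal Y^N$ and uses $x$ as its estimate. Initially $x$ is a fixed point of $\X$ and all $y_i$ are zero. Write $\bar y=\frac1N\sum_iy_i$.

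\medskip\noindent\textbf{Algorithm 1.} For $t=0,\dots,Nk-1$, with $\gamma=4/(t+4)$:
\begin{enumerate}
\item A uniformly random agent $i$ is selected. Suppose this is its $j$th turn.
\item Agent $i$ computes
\[
z=x+\gamma(y_i-\bar y),\quad x'=\arg\min_{u\in\X}\Big\{f_i(u)+\frac{|u-z|^2}{2\gamma}\Big\},\quad\delta=\frac{x-x'}{\gamma}-\bar y.
\]
\item It floods the report $\hat\delta=14R_{\alpha_j}(\delta/14)$ through the network.
\item All agents set, simultaneously,
\[
x\gets\Proj_\X\big(x-\tfrac\gamma2(\bar y+\hat\delta)\big),\qquad y_i\gets\Proj_{\mathcal Y}\big(y_i+\tfrac12\hat\delta\big).
\]
\end{enumerate}

Agent 1 draws and floods the first index, and each speaker attaches the next index to its report. The map $z\mapsto x'$ is nonexpansive and sends $x+\gamma\nabla f_i(x)$ to $x$. Hence $|x'-x|\le10\gamma$ and $|\delta|\le14$, so the third step is well defined.

\subsection{Differential Privacy}

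\begin{theorem}\label{thm:dp}
Algorithm 1 is $\epsilon$-differentially private.
\end{theorem}
\begin{proof}
Condition on the sequence of speakers, which is independent of the costs. The transcript is then a function of the reports. Given the earlier reports, a change of $f_i$ affects only those of agent $i$, and changes the law of its $j$th report by a factor of at most $e^{\alpha_j}$. Finally, $\sum_j\alpha_j=\epsilon/2+\pi^2\epsilon/24<\epsilon$.
\end{proof}

\subsection{Convergence}

\begin{theorem}
After $(Nk+1)(N-1)$ rounds of Algorithm 1, all agents hold the same final estimate.
\end{theorem}
\begin{proof}
By Assumption~\ref{ass:g}, a flooded message reaches a new agent in every round until all have it. There are $Nk+1$ floods, and all agents make the same updates.
\end{proof}

\subsection{Accuracy}

Let $y_i^*=\nabla f_i(x^*)-\frac1N\nabla f(x^*)\in\mathcal Y$ and $a_t=1+t/4$. For the state before iteration $t$, define
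\[
\Phi_t=(a_t^2+a_t)|x-x^*|^2+\sum_i|y_i-y_i^*|^2.
\]
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:step}
In iteration $t$, $\E\Phi_{t+1}\le\E\Phi_t+\E|\hat\delta-\delta|^2-\frac14\E|\delta|^2$.
\end{lemma}

\begin{theorem}\label{thm:acc}
For all $N$, $n$ and $\epsilon>0$, Algorithm 1 is $d$-accurate with
\[
d=C\,\frac{C_2^2}{C_3^2}\cdot
\begin{cases}
\min\{1,\;n/(N\bar\epsilon)\},&\epsilon\le n,\\
(n+\log\epsilon)^2/(N\epsilon^2),&\epsilon>n.
\end{cases}
\]
\end{theorem}
\begin{proof}
The number $B$ of turns of one agent is binomial with mean $k$. Thus $\E e^B\le e^{(e-1)k}$ and $\Pr(B\ge2k+l)\le e^{-l}$. Since $\Phi_0\le48N$, Lemmas~\ref{lem:rand} and~\ref{lem:step} give
\begin{align*}
\E\Phi_{Nk}&\le48N+196N\Big(2kV(\alpha_1)+\sum_{l\ge1}e^{-l}V(\alpha_{2k+l})\Big)\\
&\le CN\big(1+kV(\alpha_1)+n/\bar\epsilon\big).
\end{align*}
If $k=1$, then $V(\alpha_1)\le Cn/\bar\epsilon$. If $k>1$, then $k\le\epsilon$ and $\alpha_1\ge C_0(n+\log k)$, so $kV(\alpha_1)\le1$. As $a_{Nk}\ge Nk/4$, the final estimate satisfies
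\[
\E|x-x^*|^2\le\frac{C(1+n/\bar\epsilon)}{Nk^2}.
\]
Substitute the value of $k$, and note that $|x-x^*|\le4$ always.
\end{proof}

\section{Lower Bounds for PDOP}\label{sec:lower}

Throughout this section $N\ge2$, $\X$ is the unit ball, $\F$ contains every cost allowed by Assumption~\ref{ass:f}, and the graphs are arbitrary. Suppose an algorithm is $d$-accurate and the costs are random. By Fatou's lemma, for every $d'>d$ there is a finite round $t$ with $\E|x_1(t)-x^*|^2<d'$. It is therefore enough to consider finite transcripts.

For $\epsilon\le n$, averaging is already hard. The proof of the next theorem adapts the method of~\cite{BCO} and is in the appendix.

\begin{theorem}\label{thm:small}
If $\epsilon\le n$, every $\epsilon$-differentially private, $d$-accurate algorithm has $d\ge c\,(C_2/C_3)^2\min\{1,n/(N\bar\epsilon)\}$.
\end{theorem}

The rest of the section treats $\epsilon\ge n$.

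\subsection{A Planted Problem}

Let $m\ge1$ be an integer, $r=Nm$, $k\ge1$ a real number, and $\lambda=c_1/k$. Assume
\begin{equation}\label{eq:range}
Nk^2\log(2r)\le c_2r.
\end{equation}
The absolute constant $c_1\le1$ is fixed in Lemma~\ref{lem:hidden}, and $c_2$ is then taken sufficiently small. Until that lemma, the constants $c,C$ depend on neither. We may thus assume that $r$ is large, that $N/r$ is small, and that $CNk\log r\le\lambda r/2$ for each constant $C$ that occurs.

Let $g=(g_1,\dots,g_N)$ be a standard Gaussian vector in the subspace $\{\sum_ig_i=0\}$ of $(\R^r)^N$. Agent $i$ receives the subspace $U_i$ spanned by $g_i$ and $m-1$ further independent standard Gaussian vectors. It does not receive $g_i$. Everyone sees the \emph{hint}
\[
h=g+\sqrt{N/\lambda}\,\zeta,
\]
where $\zeta$ is an independent standard Gaussian vector in $(\R^r)^N$. Each $U_i$ has law $\mu$, and $I(g;h)\le\frac{Nr}2\log(1+\lambda/N)\le\lambda r/2$. The geometric facts we need are proved in the appendix.

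\begin{lemma}\label{lem:geo}
There is an event $\Omega$, independent of $\zeta$ and with $\Pr(\Omega^c)\le e^{-cr}$, such that the following hold.
\begin{enumerate}
\item[(a)] On $\Omega$, $|g_i|\le2\sqrt r$ for all $i$, and $|\sum_iu_i|^2\le C\sum_i|u_i|^2$ for all $u_i\in U_i$. If at most $N/2$ of the $u_i$ are nonzero, then also $|\sum_iu_i|^2\ge c\sum_i|u_i|^2$.
\item[(b)] If $N/r\le\eta\le1/2$, then $\E\big[1_\Omega\tr(2I+\eta^{-2}\sum_iP_{U_i})^{-1}\big]\le9\eta r$.
\item[(c)] For fixed orthonormal $w_1,\dots,w_q$ and $\delta>0$,
\[
\mu\{U:\dist(w_j,U)\le\delta\text{ for all }j\}\le(19\delta)^{q(r-m)}.
\]
\end{enumerate}
\end{lemma}

If a random vector has fourth moment at most $r^C$, then $\Omega^c$ contributes at most $e^{-cr}$ to its second moment, by Cauchy--Schwarz. We call such contributions negligible.

A \emph{conversation} is a sequence of messages $\Pi=(M_1,\dots,M_T)$ with $M_1=h$. Write $\Pi_t=(M_1,\dots,M_t)$. The speaker $i_t\in\{0\}\cup[N]$ is a function of $\Pi_{t-1}$. Agent $i$ draws its messages from kernels depending on $(U_i,\Pi_{t-1})$. Speaker $0$, the \emph{oracle}, uses kernels depending on $(g,\Pi_{t-1})$; it sends the hint. A conversation that stops early is padded with empty messages. Define
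\begin{align*}
\cost(\Pi)&=\sum_{i\in[N]}\sum_{t:\,i_t=i}I(U_i;M_t\mid\Pi_{t-1}),&
G_j(\Pi)&=\sum_{t:\,i_t=j}I(g;M_t\mid\Pi_{t-1}),\\
\sigma_i(\Pi)&=I(g_i;\Pi\mid U_i)-\tfrac1NI(g_i;\Pi),&
L_i(\Pi)&=\sum_{t:\,i_t\ne i}I(U_i;M_t\mid\Pi_{t-1}).
\end{align*}
A condition on $i_t$ is imposed inside the expectation over $\Pi_{t-1}$. All our conversations have $\cost(\Pi)+G_0(\Pi)<\infty$. This sum equals $I(g,U_1,\dots,U_N;\Pi)$, so every quantity above is finite.

\begin{lemma}\label{lem:balance}
For every conversation,
\[
\text{\rm(a)}\ \ \sigma_i(\Pi)\ge-\frac{I(U_i;\Pi)}r,\qquad
\text{\rm(b)}\ \ \sum_{i\in[N]}\big(\sigma_i(\Pi)+L_i(\Pi)\big)\le G_0(\Pi).
\]
\end{lemma}
\begin{proof}
(a) Let $\phi\ge0$ be a bounded function on the unit sphere. Apply Proposition~\ref{prop:bsg} to the star-shaped set with radial function $\phi^{1/m}$. It shows that the average of $\phi$ over the unit sphere of $U$ has $L^r(\mu)$ norm at most the $L^N$ norm of $\phi$ under the uniform law. Now $|g_i|$ is independent of $(g_i/|g_i|,U_i)$, and the direction of $g_i$ is uniform in $U_i$. Minkowski's and Jensen's inequalities in the radius, and monotone convergence, give for every $\phi\ge0$ on $\R^r$
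\[
\int\Psi^r\,d\mu\le\big(\E\phi(g_i)^N\big)^m,\qquad\text{where }\Psi(U)=\E[\phi(g_i)\mid U_i=U].
\]
Let $P$ be the law of $(g_i,U_i)$ and $\pi$ its conditional law given $\Pi$. Subscripts denote marginals and conditionals. Take $\phi=(d\pi_g/dP_g)^{1/N}$, so that $\int\Psi^rd\mu\le1$. Two applications of~\eqref{eq:dv} yield
\begin{align*}
\E_\pi D(\pi_{g|U}\|P_{g|U})&\ge\tfrac1ND(\pi_g\|P_g)-\E_\pi\log\Psi\\
&\ge\tfrac1ND(\pi_g\|P_g)-\tfrac1rD(\pi_U\|\mu).
\end{align*}
Averaging over $\Pi$ proves (a).

(b) Given $(g,\Pi_t)$, the subspaces are independent, and the law of $U_i$ depends on $g$ only through $g_i$. This holds for $t=0$, and Bayes' rule preserves it at each message. If $i_t\ne i$, it follows that $M_t$ and $U_i$ are independent given $(g_i,\Pi_{t-1})$, whence
\[
I(g_i;M_t\mid\Pi_{t-1})=I(U_i;M_t\mid\Pi_{t-1})+I(g_i;M_t\mid U_i,\Pi_{t-1}).
\]
If $i_t=i$, then $I(g_i;M_t\mid\Pi_{t-1})=I(g;M_t\mid\Pi_{t-1})$ and $I(g_i;M_t\mid U_i,\Pi_{t-1})=0$. Summing over $t$ gives
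\[
\sigma_i(\Pi)+L_i(\Pi)=(1-\tfrac1N)I(g_i;\Pi)-G_i(\Pi).
\]
Proposition~\ref{prop:bl}, with $T_ig=\sqrt{N/(N-1)}\,g_i$ and $\theta_i=1-1/N$, gives
\[
\sum_i(1-\tfrac1N)I(g_i;\Pi)\le I(g;\Pi)=G_0(\Pi)+\sum_{i\in[N]}G_i(\Pi).\qedhere
\]
\end{proof}

\subsection{Exposing Directions}\label{sec:expose}

Fix a conversation $\Pi$ in which the oracle sends only the hint and $\cost(\Pi)\le kNr$. We insert messages that expose every direction of $U_i$ that has become easy to guess. The original messages keep their kernels. The enlarged conversation $\Pi^+$ is used only in the analysis.

Put $\kappa_0=e^{-12}/38$ and $\kappa=r^{-3}$. Agent $i$ has a public subspace $W_i$, initially $\{0\}$, and we write $U_i'=U_i\cap W_i^\perp$.

We also need a reference law $Q_i$ for $U_i$ and the enlarged transcript. Under $Q_i$, the subspace $U_i$ has law $\mu$ and agent $i$ uses its usual kernels. Every other message is drawn from its true conditional law given the preceding transcript alone. This defines $Q_i$ message by message, along with $\Pi^+$; versions of all conditional laws are fixed throughout. By the chain rule,
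\begin{equation}\label{eq:PQ}
D\big(\mathrm{law}(U_i,\Pi^+)\,\|\,Q_i\big)=L_i(\Pi^+).
\end{equation}
Let $\nu_i$ be the conditional law of $U_i$ under $Q_i$, given the current transcript. It changes only when agent $i$ speaks. Call agent $i$ \emph{settled} if
\[
\nu_i\{\dist(w,U_i')<\kappa_0\}\le e^{-r}\quad\text{for every unit vector }w.
\]
By Lemma~\ref{lem:geo}(c), all agents are settled at the start. After each original message, its sender $i$ repeats the following steps for as long as it is unsettled and has answered fewer than $8^r$ questions in total.
\begin{enumerate}
\item Take the first violating $w$ in a fixed dense sequence of unit vectors. One exists because the violating set is open. The agent answers whether $\dist(w,U_i')<\kappa_0$.
\item If the answer is yes, it publishes $Y=P_{U_i'}w+Y'+Y''$. Here $Y'$ is uniform in the $\kappa_0$-ball of $U_i'$, and $Y''$ is independent and uniform in the $\kappa$-ball of the orthogonal complement of $U_i'$ in $W_i^\perp$. Then $Y$ is added to $W_i$.
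\end{enumerate}
A \emph{pause} is the moment after the hint, or the end of one of these possibly empty loops.

Each $Y$ is orthogonal to the previous $W_i$, has norm at least $1/2$, and is within $\kappa$ of $U_i$. So $W_i$ has an orthonormal basis within $2\kappa$ of $U_i$. It follows that
\begin{equation}\label{eq:near}
\begin{aligned}
\dist(w,U_i)&\le r^{-2}|w|&&\text{for }w\in W_i,\\
\dist(P_{W_i^\perp}u,U_i')&\le2r^{-2}|u|&&\text{for }u\in U_i.
\end{aligned}
\end{equation}
For the second bound, use the orthogonal decomposition $U_i=U_i'\oplus P_{U_i}W_i$. If $u=u'+P_{U_i}w$, then $|w|\le2|u|$ and $P_{W_i^\perp}u=u'-P_{W_i^\perp}P_{U_i^\perp}w$. The decomposition also shows that $\dim U_i'=m-\dim W_i$.

\begin{lemma}\label{lem:expose}
At the end of $\Pi^+$,
\[
\E\sum_i\dim W_i\le3kN,\quad\sum_iI(U_i;\Pi^+)\le CkNr\log r,\quad\sum_iL_i(\Pi^+)\le\lambda r.
\]
With $Q_i$-probability at least $1-re^{-r}$, agent $i$ is settled at every pause.
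\end{lemma}
\begin{proof}
Let $\Delta=\E\sum_i\dim W_i$, the expected number of positive answers, and let $\mathcal I=\sum_iI(U_i;\Pi^+)$.

By~\eqref{eq:ref}, the original messages contribute at most $kNr$ to $\cost(\Pi^+)$. An answer that is yes with conditional probability $p$ has entropy at most $p\log8^r+2\cdot8^{-r}$, by comparison with a coin of bias $8^{-r}$. The answers thus contribute at most $\Delta r\log8+2N$. If $\dim W_i=q$, the vector $Y$ lies in the ball of $W_i^\perp$ with center $P_{W_i^\perp}w$ and radius $3\kappa_0$. Taking the uniform law on this ball in~\eqref{eq:ref}, we see that $Y$ contributes at most
\[
\log\frac{\omega_{r-q}(3\kappa_0)^{r-q}}{\omega_{m-q}\kappa_0^{m-q}\,\omega_{r-m}\kappa^{r-m}}\le r\log3+(r-m)\log\frac{\kappa_0}\kappa.
\]
Hence $\cost(\Pi^+)\le kNr+2N+a\Delta$, where $a=4r+(r-m)\log(\kappa_0/\kappa)$.

The chain rule gives $\mathcal I=\cost(\Pi^+)+\sum_iL_i(\Pi^+)$, and Lemma~\ref{lem:balance} gives
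\begin{equation}\label{eq:L}
\sum_iL_i(\Pi^+)\le\lambda r/2+\mathcal I/r.
\end{equation}
Therefore
\begin{equation}\label{eq:Iup}
(1-1/r)\,\mathcal I\le3kNr+a\Delta.
\end{equation}
On the other hand, given $\Pi^+$, the subspace $U_i$ lies in a set of the kind in Lemma~\ref{lem:geo}(c), with $\delta=2\kappa$. Hence $\mathcal I\ge a'\Delta$, where $a'=(r-m)\log(1/(38\kappa))$. We have $a'-a=12(r-m)-4r\ge2r$ and $a'/r\le r$. So~\eqref{eq:Iup} gives $\Delta\le3kN$. The next two bounds follow from~\eqref{eq:Iup} and~\eqref{eq:L}.

Under $Q_i$, each answer of agent $i$ is yes with conditional probability above $e^{-r}$, and at most $m$ answers are yes. The expected number of its questions is therefore at most $me^r$. It reaches $8^r$ questions with probability at most $re^{-r}$. Otherwise it is settled at every pause.
\end{proof}

The next lemma shows that the agents know little about their vectors outside the exposed subspaces, and that the exposed components nearly cancel.

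\begin{lemma}\label{lem:resid}
Let $\tau$ be a stopping time of $\Pi^+$ whose values are pauses. Put $\Sigma=\Pi^+_\tau$, $W_i=W_i(\tau)$ and $\rho(\tau)=\sum_iP_{W_i}g_i$. Then
\[
\sum_i\E\big|P_{W_i^\perp}\E[g_i\mid U_i,\Sigma]\big|^2\le C\lambda Nr,\qquad\E|\rho(\tau)|^2\le C\lambda Nr.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an agent's estimate carries little information.}
Write $\rho=\rho(\tau)$. After $\Sigma$, let the oracle announce a vector $Z$. It is zero if some $|g_i|>2\sqrt r$. Otherwise it is $\rho$, rounded to a grid of mesh $r^{-1/2}$ in an orthonormal basis of $\sum_iW_i$. Then $\E|Z-\rho|^2\le1$. Each coordinate takes at most $r^3$ values, so $H(Z\mid\Sigma)\le9kN\log r$ by Lemma~\ref{lem:expose}.

Let $\xi_i=\E[g_i\mid U_i,\Sigma,Z]$, which lies in $U_i$. Let $V_i$ be the cell of the grid $r^{-1/2}\mathbb Z^r$ containing $\xi_i$. Since $\E|\xi_i|^2\le r$, we have $H(V_i)\le Cr\log r$. Agent $i$ can compute $V_i$, so
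\[
\sigma_i(\Sigma,Z,V_i)=\sigma_i(\Sigma,Z)-\tfrac1NI(g_i;V_i\mid\Sigma,Z).
\]
Lemma~\ref{lem:balance}(a), applied to the conversation $(\Sigma,Z,V_i)$, gives
\[
\tfrac1NI(g_i;V_i\mid\Sigma,Z)\le\sigma_i(\Sigma,Z)+\tfrac1r\big(I(U_i;\Pi^+)+H(Z\mid\Sigma)+H(V_i)\big).
\]
By Lemma~\ref{lem:balance}(b), $\sum_i\sigma_i(\Sigma,Z)\le\lambda r/2+H(Z\mid\Sigma)$. Sum over $i$, and use Lemma~\ref{lem:expose} and $I(g_i;Z\mid\Sigma)\le H(Z\mid\Sigma)$. This gives
\begin{equation}\label{eq:cheap}
\frac1N\sum_iI(g_i;Z,V_i\mid\Sigma)\le\frac{\lambda r}2+CkN\log r\le\lambda r.
\end{equation}

\emph{Step 2: the estimate is close to $W_i$.}
Fix $i$. Let $\pi$ be the law of $g_i$ given $\Sigma$, and $\pi'$ its law given $(\Sigma,Z,V_i)$. Let $\bar\xi$ be the mean of $\pi'$, let $S=\E_{\pi'}|g_i|^2$, and put $\ell=|P_{W_i^\perp}\bar\xi|$, so that $\ell^2\le S$. Since $\bar\xi=\E[\xi_i\mid\Sigma,Z,V_i]$ and cells have diameter $1$, we have $|\bar\xi-\xi_i|\le1$.

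Call a list of $J$ vectors a \emph{hit} if the projection $u$ of their average onto $W_i^\perp$ satisfies $\dist(u,U_i')<\kappa_0|u|$. Let $p_J(\Sigma,U_i)$ be the probability of a hit under $\pi^{\otimes J}$. These samples depend on $\Sigma$ alone. The definition of a settled agent and Lemma~\ref{lem:expose} therefore give $\E_{Q_i}p_J\le(r+1)e^{-r}$. Let $A$ be the event that $p_J>e^{-r/2}$ for some $J\le3r$. By Markov's inequality, $Q_i(A)\le e^{-r/4}$. By~\eqref{eq:event} and~\eqref{eq:PQ},
\[
\Pr(A)\le4(L_i(\Pi^+)+1)/r.
\]

Consider an outcome outside $A$ with $S\le5r$ and $\ell\ge16/\kappa_0$. By~\eqref{eq:near}, $\dist(P_{W_i^\perp}\bar\xi,U_i')\le2\le\kappa_0\ell/8$. Take $J=\lceil640r/(\kappa_0\ell)^2\rceil$. Then $J\le3r$ and $J\le Cr/\ell^2$. By Chebyshev's inequality, the average of $J$ samples from $\pi'$ is within $\kappa_0\ell/8$ of $\bar\xi$ with probability at least $1/2$. In that case $\dist(u,U_i')\le\kappa_0\ell/4$ and $|u|\ge\ell/2$, so the list is a hit. Now~\eqref{eq:event} gives
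\[
J\,D(\pi'\|\pi)\ge r/4-\log2\ge r/8,
\]
and hence $\ell^2\le C\,D(\pi'\|\pi)$.

For the outcomes with $S>5r$, Jensen's inequality gives
\[
\E[S1_{S>5r}]\le5\E(S-4r)_+\le5\E(|g_i|^2-4r)_+\le C.
\]
Combining the cases,
\[
\E\ell^2\le C+C\,I(g_i;Z,V_i\mid\Sigma)+5r\Pr(A).
\]
Summing over $i$, and using~\eqref{eq:cheap} and Lemma~\ref{lem:expose}, we obtain
\begin{equation}\label{eq:xi}
\sum_i\E|P_{W_i^\perp}\xi_i|^2\le C\lambda Nr.
\end{equation}
The first claim follows by Jensen's inequality.

\emph{Step 3: cancellation.}
Let $\rho'=\sum_iP_{W_i^\perp}\xi_i$. By~\eqref{eq:near}, its $i$th term is within $2r^{-2}|\xi_i|$ of $U_i$. Lemma~\ref{lem:geo}(a) and~\eqref{eq:xi} give $\E|\rho'|^2\le C\lambda Nr$, the contribution of $\Omega^c$ being negligible. Since $\sum_ig_i=0$, we have $\rho=-\sum_iP_{W_i^\perp}g_i$. Conditioning the $i$th term on $(U_i,\Sigma,Z)$ shows that $\E\langle Z,\rho\rangle=-\E\langle Z,\rho'\rangle$. Thus
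\[
\E|Z|^2=\E\langle Z,Z-\rho-\rho'\rangle\le(\E|Z|^2)^{1/2}\big(1+\sqrt{C\lambda Nr}\big).
\]
The second claim follows, because $\E|Z-\rho|^2\le1$.
\end{proof}

\begin{lemma}\label{lem:hidden}
For a suitable absolute constant $c_1$ the following holds. If the oracle sends only the hint and $\cost(\Pi)\le kNr$, then
\[
\sum_i\E\big|g_i-\E[g_i\mid U_i,\Pi]\big|^2\ge Nr/4.
\]
\end{lemma}
\begin{proof}
Let $\tau_0$ be the first pause. Let $\tau_l$ be the first pause by which $\lfloor N/2\rfloor$ different subspaces $W_i$ have grown since $\tau_{l-1}$, or the last pause if there is no such pause. Only one agent speaks between consecutive pauses. So, for each $l$, at most $N/2$ of the vectors
\[
w_{i,l}=(P_{W_i(\tau_l)}-P_{W_i(\tau_{l-1})})g_i
\]
are nonzero. Their sum over $i$ is $\rho(\tau_l)-\rho(\tau_{l-1})$. Lemma~\ref{lem:geo}(a), \eqref{eq:near} and Lemma~\ref{lem:resid} give
\[
\E\Big[1_\Omega\sum_i|w_{i,l}|^2\Big]\le C\,\E|\rho(\tau_l)-\rho(\tau_{l-1})|^2\le C\lambda Nr.
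\]
For fixed $i$, the vectors $w_{i,l}$ are orthogonal.

Let $K=\lceil10^4k\rceil$. If $\tau_K$ is not the last pause, then $\sum_i\dim W_i\ge KN/3$. By Lemma~\ref{lem:expose}, this has probability at most $10^{-3}$. Since $\E|g|^4\le3(Nr)^2$, this event and $\Omega^c$ together contribute at most $Nr/10$ to $\E|g|^2$. The final subspaces therefore satisfy
\[
\sum_i\E|P_{W_i}g_i|^2\le CK\lambda Nr+Nr/10.
\]
Use Jensen's inequality inside $W_i$, and Lemma~\ref{lem:resid} at the last pause for the complement. As $\lambda=c_1/k$, we get
\[
\sum_i\E\big|\E[g_i\mid U_i,\Pi^+]\big|^2\le(Cc_1+1/10)Nr\le Nr/4
\]
for small $c_1$. The same bound holds with $\Pi$ in place of $\Pi^+$. Finally, $\E|g|^2=(N-1)r\ge Nr/2$.
\end{proof}

\subsection{Accuracy}

We now construct costs whose minimizer reveals $g$.

\begin{theorem}\label{thm:large}
There is an absolute constant $c>0$ such that, if $N\ge2$ and $n\le\epsilon\le c\,n^{3/2}/\sqrt{N\log2n}$, every $\epsilon$-differentially private, $d$-accurate algorithm has
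\[
d\ge c\,\frac{C_2^2}{C_3^2}\,\frac{n^2}{N\epsilon^2}.
\]
\end{theorem}
\begin{proof}
Take $m=\lfloor n/(2N)\rfloor$ and $k=54\epsilon/n$. For small $c$, we have $n/4\le r\le n/2$ and~\eqref{eq:range} holds. Put $\eta=\lambda/2000$ and $\beta=\eta/(4N\sqrt r)$. By~\eqref{eq:range}, $\eta\ge N/r$.

\emph{The costs.}
Let $B_i$ be an $r\times m$ matrix whose columns form an orthonormal basis of $U_i$, chosen as a measurable function of $U_i$. Put $B=[B_1\cdots B_N]$, $b_i=B_i^Tg_i$ and $s_i=2\beta B_i^Th_i$. The stacked vector $b$ satisfies $Bb=\sum_ig_i=0$. Write the first $2r$ coordinates of $x\in\R^n$ as $(u,v)$, with $u\in\R^r$ and $v=(v_1,\dots,v_N)\in(\R^m)^N$. Define
\[
f_i(x)=\tfrac12|x|^2+N\max_{|p_i|\le\eta/(2N)}\Big\{\big\langle p_i,\,s_i-v_i-\eta^{-1}B_i^Tu\big\rangle-\tfrac12|p_i|^2\Big\}.
\]
The maximizer is unique, so the second term is convex and differentiable. Its gradient has norm $N|p_i|\sqrt{1+\eta^{-2}}\le1$. Hence $f_i\in\F$, and the unconstrained minimizer of $f$ lies in $\X$. Agent $i$ can compute $f_i$ from $(U_i,h)$.

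\emph{The minimizer.}
Let $p$ collect the maximizers at $x^*$. Stationarity gives $u^*=Bp/\eta$ and $v^*=p$. With $M=2I+\eta^{-2}B^TB$, the optimality of $p$ becomes
\[
\langle s-Mv^*,\,p'-v^*\rangle\le0\quad\text{whenever }\max_i|p_i'|\le\eta/(2N).
\]
On $\Omega$ we may take $p'=\beta b$. Since $Mb=2b$, we have $s=\beta Mb+\chi$, where $\chi$ is Gaussian with covariance $(4\beta^2N/\lambda)I$ and is independent of $(B,\Omega)$. For $e=v^*-\beta b$, the inequality reads $e^TMe\le\langle\chi,e\rangle$. Hence $2|e|^2\le e^TMe\le\chi^TM^{-1}\chi$. The matrix $B$ is square and $BB^T=\sum_iP_{U_i}$, so Lemma~\ref{lem:geo}(b) gives
\[
\E\big[1_\Omega|v^*/\beta-b|^2\big]\le\frac{2N}\lambda\cdot9\eta r=0.009Nr.
\]
Since $|v^*/\beta|^2\le4Nr$, the contribution of $\Omega^c$ is negligible. Thus $\E|v^*/\beta-b|^2\le Nr/100$.

\emph{The conversation.}
Suppose that $d<\beta^2Nr/100$. After the hint, run the algorithm up to a fixed round at which agent 1 has mean squared error below this value. Let $\hat b$ be the $v$-part of its estimate, divided by $\beta$. Then $\E|\hat b-b|^2\le Nr/25$ and $\E|\hat b|^2\le2Nr$. Agent 1 ends the conversation by publishing $\tilde b$, which is $\hat b$ plus Gaussian noise of covariance $(N/100)I$. By~\eqref{eq:ref}, this message costs at most $100r$.

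To bound the cost of the other messages of agent $i$, use as reference kernels in~\eqref{eq:ref} those it would use with the cost $\frac12|x|^2$. For fixed $f_1,\dots,f_N$, the chain rule shows that the resulting divergences add up to the divergence between the transcripts of two problems that differ only in $f_i$. This is at most $\epsilon$. Therefore $\cost(\Pi)\le N\epsilon+100r\le kNr$.

However, $B_i\tilde b_i$ is a function of $(U_i,\Pi)$, and
\[
\sum_i\E|g_i-B_i\tilde b_i|^2=\E|b-\tilde b|^2\le Nr/20.
\]
This contradicts Lemma~\ref{lem:hidden}. Hence $d\ge\beta^2Nr/100=\eta^2/(1600N)$, and $\eta$ is a constant multiple of $n/\epsilon$.
\end{proof}

In the range of Theorem~\ref{thm:large} we have $\log\epsilon\le Cn$. Theorems~\ref{thm:dp}, \ref{thm:acc}, \ref{thm:small} and~\ref{thm:large} therefore prove~\eqref{eq:main}.

\subsection{Discussion}

\emph{The earlier bound.} With initial step size $\gamma_1$ and decay rates $0<q<p<1$, the accuracy stated in the arXiv version of~\cite{HMV} is
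\[
C_1e^{-C_3\gamma_1/(1-q)}+\frac{C_2^2\gamma_1^2}{1-q^2}+\frac{8C_2^2n\gamma_1^2p^2}{\epsilon^2(p-q)^2(1-p^2)}.
\]
Its proof uses the variance of one Laplace coordinate for the whole noise vector, so the last term needs a further factor $n$. Restore that factor and put $S=\gamma_1/(1-q)$. If $S\le1/C_3$, the first term is at least $C_1/e$. The other two are at least $C_2^2S^2(1-q)/2$ and $4C_2^2S^2n^2/(\epsilon^2(1-q))$. For every choice of parameters, the expression is therefore at least $\min\{C_1/e,\,2(C_2/C_3)^2n/\bar\epsilon\}$. Theorem~\ref{thm:acc} improves the second quantity by a factor of order $N$ for $\epsilon\le n$, and of order $N\epsilon/n$ in the third range of~\eqref{eq:main}. In exchange, Algorithm 1 uses flooding, proximal steps and $O(Nn)$ memory per agent.

\emph{The gap from averaging.} Suppose $f_i(x)=\frac12|x-z_i|^2$ with $z_i\in\X$. Each agent can release each coordinate of $z_i$ with the staircase mechanism~\cite{GV} and budget $\epsilon/n$. For $\epsilon\ge n$, the average of the releases has error $O(ne^{-2\epsilon/(3n)}/N)$. Take $N$ fixed and $\epsilon=n^{5/4}$. Averaging then has error $e^{-\Omega(n^{1/4})}$, while the optimal error for general costs is $\Theta(n^{-1/2})$.

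\emph{Weaker privacy.} The proof of Theorem~\ref{thm:large} uses privacy only to bound by $\epsilon$ the relative entropy between the transcripts of adjacent problems. The theorem holds under that weaker requirement as well.

\section{Conclusion}

We determined the optimal accuracy of PDOP, jointly in the number of agents, the dimension and the privacy level, for $\epsilon\le\max\{n,\,cn^{3/2}/\sqrt{N\log2n}\}$. In this range, this answers the lower-bound question of~\cite{HMV} for all interactive algorithms. Optimization and averaging have the same order of error up to $\epsilon=n$. Beyond that point the error of optimization falls only quadratically.

For larger $\epsilon$, Theorem~\ref{thm:acc} still applies, but we have no matching lower bound. Our argument stops when the error terms of order $kN\log r$ reach the information $\lambda r$ in the hint. Whether the rate $n^2/(N\epsilon^2)$ persists up to $\epsilon$ of order $n^2/N$ is left open.

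\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rand}]
First let $\alpha\le1$. Draw a unit vector $u$ with mean $v$, supported on two opposite points, and an independent standard Gaussian vector $\zeta$. Let $b$ be the sign of $\langle u,\zeta\rangle$, flipped with probability $1/(1+e^\alpha)$. Output $\sqrt{\pi/2}\coth(\alpha/2)\,b\zeta$. This is $\alpha$-private and unbiased, and its second moment is at most $8n/\alpha^2$. For $\alpha>1$, average $\lfloor\alpha\rfloor$ independent copies with budget $1$. This proves the first bound on $V$.

For the second, let $J=\lceil\log_2(2k)\rceil$ and $p=1/(16k)$. Let $s$ be the smallest of the scales $1,2^{-1},\dots,2^{-J}$ that is at least $|v|$. Then $s^2\le4|v|^2+1/(4k^2)$. Put $s'=s$ with probability $1-p$, and otherwise draw $s'$ uniformly from the other $J$ scales. Apply the average of $512n$ copies with budget $1$ to $v/s$ if $s'=s$, and to $0$ otherwise. Multiply the result by $s'/(1-p)$.

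The output is unbiased. By composition, its privacy level is at most $\log(16kJ)+512n\le C_0(n+\log k)$. Its variance is at most
\[
\frac p{1-p}|v|^2+\frac{s^2+p}{64(1-p)^2}\le\frac{|v|^2}{15}+\frac{4|v|^2+1/k}{56}\le\frac{|v|^2}4+\frac1k.
\]
When both constructions are available, use the one with the smaller $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on the past. Write $a=a_t=1/\gamma$, $S=\sum_j|y_j-y_j^*|^2$ and $y'=y_i+\delta=(z-x')/\gamma$. Extend $f_i$ by $+\infty$ outside $\X$. Then $y'$ is a subgradient at $x'$. Also $y_i^*$ is a subgradient at $x^*$, because $-\nabla f(x^*)$ lies in the normal cone of $\X$ there. Strong convexity gives $\langle x'-x^*,y'-y_i^*\rangle\ge|x'-x^*|^2$, and so
\[
(1+2\gamma)|x'-x^*|^2+\gamma^2|y'-y_i^*|^2\le|z-x^*-\gamma y_i^*|^2.
\]
We have $z-x^*-\gamma y_i^*=x-x^*+\gamma(y_i-y_i^*-\bar y)$. Since $\sum_jy_j^*=0$, the mean of $y_i-y_i^*$ over $i$ is $\bar y$. Therefore
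\begin{equation}\label{eq:prox}
(a^2+2a)\E|x'-x^*|^2+\E|y'-y_i^*|^2\le a^2|x-x^*|^2+S/N.
\end{equation}
Let $\mathcal E=\E|\hat\delta-\delta|^2$. Given $i$, the two updates have means $(x+x')/2$ and $(y_i+y')/2$ before projection. The projections do not increase the distances to $x^*$ and $y_i^*$. The updated values thus satisfy
\begin{align*}
\E|x^+-x^*|^2&\le\tfrac12|x-x^*|^2+\tfrac12\E|x'-x^*|^2+\tfrac{\gamma^2}4\mathcal E,\\
\E S^+&\le S-\tfrac S{2N}+\tfrac12\E|y'-y_i^*|^2-\tfrac14\E|\delta|^2+\tfrac14\mathcal E.
\end{align*}
Multiply the first line by $a^2+2a$, add the second, and use~\eqref{eq:prox}:
\[
(a^2+2a)\E|x^+-x^*|^2+\E S^+\le\Phi_t+\tfrac{1+\gamma}2\mathcal E-\tfrac14\E|\delta|^2.
\]
It remains to note that $\gamma\le1$ and $(a+\frac14)^2+a+\frac14\le a^2+2a$ for $a\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $f_i(x)=\frac12|x|^2-\langle v_i,x\rangle/\sqrt n$, where $v_1=0$ and $v_2,\dots,v_N\in[-1,1]^n$ are independent. Then $x^*=\sum_iv_i/(N\sqrt n)$. Let $\Pi$ be a finite transcript. Given $\Pi$, the $v_i$ and the estimate of agent 1 are independent. Privacy gives $I(v_i;\Pi)\le\bar\epsilon$.

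First take the $v_i$, $i\ge2$, uniform. The conditional differential entropy of $v_i$ is at least $n\log2-\epsilon\ge n(\log2-1)$. The Gaussian maximum entropy bound gives $\E|v_i-\E[v_i\mid\Pi]|^2\ge cn$. Conditional variances add, so $d\ge c/N$.

Next fix $\theta\in[-\frac12,\frac12]^n$, and let these $v_i$ have independent $\pm1$ coordinates with mean $\theta$. The score $S_i$ of $v_i$ has coordinates $(v_{ij}-\theta_j)/(1-\theta_j^2)$, and the score of $\Pi$ is $\sum_{i\ge2}\E[S_i\mid\Pi]$. Its terms are orthogonal, by conditional independence. Pinsker's inequality in each coordinate and superadditivity of relative entropy give $\E|\E[v_i\mid\Pi]-\theta|^2\le2\bar\epsilon$. The Fisher information of $\Pi$ therefore has trace at most $4N\bar\epsilon$.

Give $\theta$ the density $\prod_j2\cos^2(\pi\theta_j)$, whose Fisher information has trace $4\pi^2n$. The van Trees inequality~\cite{GL} bounds the Bayes risk of any estimator of $\theta$ below by $n^2$ divided by the sum of the two traces. Apply it to $N\sqrt n\,x_1(t)/(N-1)$. Given $\theta$, the vector $x^*$ has mean $(N-1)\theta/(N\sqrt n)$ and variance at most $1/N$. We obtain
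\[
\frac{n^2}{4N\bar\epsilon+4\pi^2n}\le8n\Big(d+\frac1N\Big)\le Cnd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(a) Let the columns of $\Gamma_i$ be the $m$ vectors spanning $U_i$, divided by $\sqrt r$. For $S\subset[N]$, put $\Gamma_S=[\Gamma_i]_{i\in S}$. If $|S|\le N/2$, the rows of $\sqrt r\,\Gamma_S$ are independent centered Gaussian vectors with a common covariance, whose eigenvalues lie in $[1/2,1]$. There are at most $r/2$ columns. With probability at least $1-2e^{-r/200}$, the singular values of $\Gamma_S$ therefore lie in $[1/8,2]$. Let $\Omega$ be the event that this holds for all such $S$. There are at most $2^N$ of them and $N/r$ is small, so $\Pr(\Omega^c)\le e^{-cr}$.

On $\Omega$ we have $|g_i|\le2\sqrt r$. Writing $u_i=\Gamma_ia_i$ shows that $|\sum_{i\in S}u_i|^2$ is within a factor $256$ of $\sum_{i\in S}|u_i|^2$. The upper bound for all $N$ agents follows by splitting $[N]$ into at most three such sets.

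(b) Let $j=\lceil\eta r\rceil\ge N$. Let $\Gamma$ consist of $r-j$ of the $r-N$ columns that are not planted. On $\Omega$, $\sum_iP_{U_i}\succeq\frac14\sum_i\Gamma_i\Gamma_i^T\succeq\frac14\Gamma\Gamma^T$. The expectation in (b) is thus at most
\[
\frac j2+4\eta^2\,\E\tr(\Gamma^T\Gamma)^{-1}=\frac j2+\frac{4\eta^2r(r-j)}{j-1}\le9\eta r.
\]

(c) We may assume $q\ge1$ and $19\delta<1$. Put $p=r-m\ge r/2$, and realize $U$ as the kernel of a $p\times r$ standard Gaussian matrix $G$. The event $\|G\|\le4\sqrt r$ has probability at least $1/2$, and is independent of $U$ by rotation invariance. Together with the event in (c), it implies $|Gw_j|^2\le32\delta^2p$ for all $j$. These are independent $\chi^2_p$ variables, and $\Pr(\chi_p^2\le ap)\le(ea)^{p/2}$. The probability in (c) is therefore at most $2(32e\delta^2)^{qp/2}\le(19\delta)^{qp}$.
\end{proof}

\end{document}
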